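\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Quantized Group ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the convergence theorem of Elgabli et al.\ for quantized group ADMM (Q-GADMM). For closed, proper, convex local objectives, the theorem asserts that the primal and dual residuals vanish in mean square and that the optimality gap vanishes in mean. We express the optimality condition of each group of workers in terms of the quantized model that the group transmits. This costs exactly one variance term. Adding the conditions of the two groups then gives a telescoping inequality that controls the residuals and the objective together, with no need to bound the iterates. The quantization step sizes need only be square-summable, and they need not be monotone. The same inequality also gives almost sure convergence.
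\end{abstract}

\section{Introduction}

In decentralized machine learning, workers that hold private data train a common model by exchanging messages with their neighbors. The cost of this exchange depends on the number of links and on the size of each message. Group ADMM (GADMM) \cite{gadmm} reduces the former. It places the workers on a chain and lets two groups, the heads and the tails, take turns in the alternating direction method of multipliers (ADMM). Q-GADMM, due to Elgabli, Park, Bedi, Ben Issaid, Bennis, and Aggarwal \cite{qgadmm}, also reduces the latter by rounding each message at random to a few bits per coordinate.

Rounding errors enter all later updates, so convergence has to be proved anew. The main theorem of \cite{qgadmm}, Theorem~2 there, does so for convex objectives and non-increasing, summable quantization step sizes. Its proof follows the errors through more than seventy numbered equations. We show that this bookkeeping can be avoided. Our contributions are as follows.

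\begin{itemize}
\item We treat quantization once, in a lemma about a single proximal step that serves both groups (see Lemma~\ref{lem}).

\item We obtain a Lyapunov inequality by applying the lemma twice and expanding one square. The Lyapunov function is a single squared norm, and the inequality retains the objective values (see Theorem~\ref{thm:lyap}).

\item By summing this inequality, we recover all the conclusions of \cite[Theorem~2]{qgadmm} under a weaker condition on the step sizes, together with almost sure convergence (see Theorem~\ref{thm:main}).
\end{itemize}

From convex analysis we use only that a closed, proper, strongly convex function has a unique minimizer, and the subgradient condition at that minimizer.

\section{Related Works}

The analysis in \cite{qgadmm} follows the pattern of the ADMM proof in \cite[Appendix~A]{boyd}. It bounds the optimality gap from both sides and derives a Lyapunov inequality in the multipliers and the tail models. It then separates the two residuals by estimating a cross term, and finally returns to the gap. Each stage produces its own error terms. Ben Issaid et al.\ \cite{cq} extend the result to bipartite graphs and censored messages. They start from the same two-sided bound and assume geometrically decaying step sizes.

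A second line of work views ADMM as Douglas--Rachford splitting \cite{lm} applied to the dual problem \cite{gabay}. In this way, Eckstein and Bertsekas \cite{eb} proved that ADMM tolerates summable errors. Quantized distributed optimization was treated as an inexact fixed-point iteration in \cite{jonkman}. Random errors whose root mean squares are summable are covered in \cite{cp,cm}. The shortest route that we know from these results to the theorem of \cite{qgadmm} is to apply the inexact theory on each sample path. Written out, that route needs the dual reformulation, a convergence theorem for inexact iterations, a uniform bound on the iterates, a separate argument for the objective, and dominated convergence.

Several of our ingredients come from this second line. The variable $w^k$ below is the classical Douglas--Rachford variable \cite{gabay,eb}. Without quantization, Theorem~\ref{thm:lyap} is a form of the fundamental inequality of Davis and Yin \cite[Proposition~4]{dy}, from whom we take the idea of keeping function values in the estimate. Deducing both residuals from the increments of $w^k$ is also known; see, e.g., \cite[Sec.~II-D]{lin}. Charging zero-mean noise only its variance, and the stopping argument at the end of Appendix~\ref{app:main}, are standard in stochastic approximation \cite{rs}.

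Compared to these works, our simplification is to write the proximal inequalities at the \emph{quantized} points. The algebra of the error-free method then applies verbatim. No product of an error and an iterate has to be estimated, and the objective converges because it appears in a convergent series. We use none of the results cited above.

\section{Problem Formulation and Algorithm}

Consider $N\ge2$ workers, where worker $n$ holds a model $\theta_n\in\mathbb{R}^d$ and a function $f_n:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$. The problem is
\begin{equation}
\text{minimize } f(\theta)=\sum_{n=1}^N f_n(\theta_n)\quad\text{subject to } \theta_n=\theta_{n+1},\quad n=1,\dots,N-1.
\end{equation}
The odd workers are the heads and the even workers are the tails. We stack their models into $x$ and $z$, respectively, and write $f(\theta)=f_h(x)+f_t(z)$. Define linear maps $A$ and $B$ blockwise, for $n=1,\dots,N-1$, by
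\[
\big((Ax)_n,\,(Bz)_n\big)=
\begin{cases}
(\theta_n,\ \theta_{n+1}), & n\text{ odd},\\
(-\theta_{n+1},\ -\theta_n), & n\text{ even}.
\end{cases}
\]
Then $(Ax-Bz)_n=\theta_n-\theta_{n+1}$. Both maps are injective, because every worker lies on a link. The Lagrangian is $\mathcal{L}_0(\theta,\lambda)=f(\theta)+\langle\lambda,Ax-Bz\rangle$.

\subsection{Stochastic Quantization}

After computing $\theta_n^k$, worker $n$ chooses a number of bits $b_n^k$ and sets
\[
R_n^k=\|\theta_n^k-\hat\theta_n^{k-1}\|_\infty,\qquad \Delta_n^k=2R_n^k/(2^{b_n^k}-1).
\]
It rounds the $i$-th coordinate of $\theta_n^k$ up or down to the grid $[\hat\theta_n^{k-1}]_i-R_n^k+\Delta_n^k\mathbb{Z}$, with the probabilities that preserve the mean. The result is the quantized model $\hat\theta_n^k$, and the error is $\epsilon_n^k=\theta_n^k-\hat\theta_n^k$.

Let $\mathcal{F}_n^k$ denote the history just before the group of worker $n$ rounds at iteration $k$. This history includes the current models and step sizes of that group. A random variable confined to an interval of length $\Delta$ has variance at most $\Delta^2/4$, so
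\begin{equation}\label{eq:noise}
\E[\epsilon_n^k\mid\mathcal{F}_n^k]=0,\qquad \E\big[\|\epsilon_n^k\|^2\mid\mathcal{F}_n^k\big]\le \frac d4(\Delta_n^k)^2 .
\end{equation}
We use no other property of the quantizer. We write $\epsilon_h^k=x^k-\hat x^k$ and $\epsilon_t^k=z^k-\hat z^k$ for the stacked errors.

\subsection{Q-GADMM Operations}

Fix $\rho>0$ and any deterministic initial point. In stacked form, the updates \cite[Eqs.~(14)--(18)]{qgadmm} read
\begin{align}
x^{k+1}&=\argmin_x\Big\{f_h(x)+\langle\lambda^k,Ax\rangle+\frac\rho2\|Ax-B\hat z^k\|^2\Big\},\label{eq:head}\\
z^{k+1}&=\argmin_z\Big\{f_t(z)-\langle\lambda^k,Bz\rangle+\frac\rho2\|A\hat x^{k+1}-Bz\|^2\Big\},\label{eq:tail}\\
\lambda^{k+1}&=\lambda^k+\rho\,(A\hat x^{k+1}-B\hat z^{k+1}).\label{eq:dual}
\end{align}
Each minimization separates over the workers of its group. The primal and dual residuals are
\begin{equation}\label{eq:res}
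r^k=Ax^k-Bz^k,\qquad s^k=\rho A^{\top}B(\hat z^k-\hat z^{k-1}).
\end{equation}
Their blocks are the residuals of \cite{qgadmm}. Namely, $r_{n,n+1}^k=\theta_n^k-\theta_{n+1}^k$, and $s_n^k=\rho\sum_m(\hat\theta_m^k-\hat\theta_m^{k-1})$ for a head $n$, where $m$ runs over the neighbors of $n$.

\section{Convergence Analysis}

Throughout this section we assume, as in \cite{qgadmm}, that every $f_n$ is closed, proper, and convex, and that $\mathcal{L}_0$ has a saddle point $(\theta^*,\lambda^*)$. Thus $Ax^*=Bz^*$, and $\theta^*$ minimizes $\mathcal{L}_0(\cdot,\lambda^*)$ with the finite value $f(\theta^*)$.

Since $Ax^*=Bz^*$, moving the origin to $\theta^*$ preserves the form of \eqref{eq:head}--\eqref{eq:res}. We may therefore take $\theta^*=0$. Define
\[
F(x)=\frac{f_h(x)-f_h(0)+\langle\lambda^*,Ax\rangle}{\rho},\qquad
G(z)=\frac{f_t(z)-f_t(0)-\langle\lambda^*,Bz\rangle}{\rho}.
\]
These functions vanish at $0$, and their sum is $(\mathcal{L}_0(\theta,\lambda^*)-f(\theta^*))/\rho\ge0$. Hence $F\ge0$ and $G\ge0$. The optimality gap is
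\begin{equation}\label{eq:gap}
f(\theta^k)-f(\theta^*)=\rho F(x^k)+\rho G(z^k)-\langle\lambda^*,r^k\rangle .
\end{equation}

Next, let $u^k=(\lambda^k-\lambda^*)/\rho$ and $w^k=u^k+B\hat z^k$. The dual update \eqref{eq:dual} becomes
\begin{equation}\label{eq:w}
w^{k+1}=u^k+A\hat x^{k+1}=w^k+A\hat x^{k+1}-B\hat z^k .
\end{equation}
We divide \eqref{eq:head} and \eqref{eq:tail} by $\rho$ and complete the squares. Their centers are $B\hat z^k-u^k=2B\hat z^k-w^k$ and $A\hat x^{k+1}+u^k=w^{k+1}$, so
\begin{align}
x^{k+1}&=\argmin_x\Big\{F(x)+\tfrac12\|Ax-(2B\hat z^k-w^k)\|^2\Big\}, && k\ge0,\label{eq:headprox}\\
z^{k}&=\argmin_z\Big\{G(z)+\tfrac12\|Bz-w^k\|^2\Big\}, && k\ge1.\label{eq:tailprox}
\end{align}
Both groups thus take a step of the same kind, which is the subject of our only lemma.

\begin{lemma}\label{lem}
Let $H\ge0$ be closed and convex with $H(0)=0$, and let $M$ be an injective matrix. Let $y(v)$ be the unique minimizer of $H(y)+\frac12\|My-v\|^2$.
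\begin{itemize}
\item[(a)] For all $v$ and $v'$, we have $\|My(v)-My(v')\|\le\|v-v'\|$.
\item[(b)] Let $v$ and $\epsilon$ be square-integrable random vectors with $\E[\epsilon\mid v]=0$, and let $\hat y=y(v)-\epsilon$. Then
\[
\E H(y(v))\le\E\langle v-M\hat y,\,M\hat y\rangle+\E\|M\epsilon\|^2 .
\]
\end{itemize}
\end{lemma}

Appendix~\ref{app:lem} contains the proof. Applying part (b) to the two groups gives an inequality for the Lyapunov function $V^k=\E\|w^k\|^2$.

\begin{theorem}\label{thm:lyap}
If the quantization errors are square-integrable, then for every $k\ge1$, $V^k$ is finite and
\begin{equation}\label{eq:lyap}
\E\|w^{k+1}-w^k\|^2+2\,\E\big[F(x^{k+1})+G(z^k)\big]
\le V^k-V^{k+1}+2\,\E\|A\epsilon_h^{k+1}\|^2+2\,\E\|B\epsilon_t^k\|^2 .
\end{equation}
\end{theorem}

This is proved in Appendix~\ref{app:lyap}. Every term on the left of \eqref{eq:lyap} is nonnegative, and the right side telescopes up to the variances. Summation leads to the main theorem.

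\begin{theorem}\label{thm:main}
Let every $f_n$ be closed, proper, and convex, and let $\mathcal{L}_0$ have a saddle point $(\theta^*,\lambda^*)$.
\begin{itemize}
\item[(i)] If $\sum_k\E[(\Delta_n^k)^2]<\infty$ for every $n$, then
\[
\lim_{k\to\infty}\E\|r^k\|^2=0,\qquad
\lim_{k\to\infty}\E\|s^k\|^2=0,\qquad
\lim_{k\to\infty}\E\,|f(\theta^k)-f(\theta^*)|=0 .
\]
\item[(ii)] If $\sum_k(\Delta_n^k)^2<\infty$ almost surely for every $n$, then $r^k\to0$, $s^k\to0$, and $f(\theta^k)\to f(\theta^*)$ almost surely.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

Part (i) contains \cite[Theorem~2]{qgadmm}. That paper treats the step sizes as deterministic numbers, which stand outside the expectations in both its variance bound and its Theorem~1. It assumes that they are non-increasing and summable, and so they are square-summable.

Random step sizes are covered as well. Part (i) applies if they have a deterministic summable upper bound, or if they are non-increasing from a fixed initial value and summable in expectation. If they are only known to be summable on each sample path, part (ii) gives the three limits on almost every path, and we make no claim about expectations. Part (ii) is an addition and is not used to prove part (i).

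\section{Conclusion}

This article derived the convergence of Q-GADMM from one proximal inequality, written at the transmitted models. The chain topology entered only through the injectivity of $A$ and $B$, and the quantizer only through \eqref{eq:noise}. The proof therefore applies unchanged to any connected bipartite network and to any unbiased compression scheme with summable variances.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

The objective is closed, proper, and strongly convex, so $y=y(v)$ exists and is unique. It satisfies $M^{\top}(v-My)\in\partial H(y)$, that is,
\begin{equation}\label{eq:vi}
H(y)-H(y')\le\langle v-My,\,My-My'\rangle\qquad\text{for all }y'.
\end{equation}

(a) Take $y'=y(v')$ and add the same inequality with $v$ and $v'$ exchanged. This gives $\|My-My'\|^2\le\langle v-v',My-My'\rangle$, and the claim follows from the Cauchy--Schwarz inequality.

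(b) Take $y'=0$ in \eqref{eq:vi} and use $\hat y=y-\epsilon$ to get
\[
0\le H(y)\le\langle v-My,My\rangle
=\langle v-M\hat y,M\hat y\rangle+\|M\epsilon\|^2+\langle v-2My,M\epsilon\rangle .
\]
By (a), $v-2My$ is a Lipschitz function of $v$. Hence all the terms are integrable, and the last one has mean zero. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

By Lemma~\ref{lem}(a) and induction on \eqref{eq:w}--\eqref{eq:tailprox}, all iterates are square-integrable.

Fix $k\ge1$, and write $p=A\hat x^{k+1}$ and $q=B\hat z^k$. The vector $w^k=u^{k-1}+A\hat x^k$ is determined before the tails round at iteration $k$. The vector $2q-w^k$ is determined before the heads round at iteration $k+1$. In view of \eqref{eq:noise}, Lemma~\ref{lem}(b) therefore applies to \eqref{eq:tailprox} and \eqref{eq:headprox}, giving
\begin{align*}
\E G(z^k)&\le\E\langle w^k-q,\,q\rangle+\E\|B\epsilon_t^k\|^2,\\
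\E F(x^{k+1})&\le\E\langle 2q-w^k-p,\,p\rangle+\E\|A\epsilon_h^{k+1}\|^2 .
\end{align*}
By \eqref{eq:w}, $p-q=w^{k+1}-w^k$. The two inner products thus add up to
\[
-\langle w^k,p-q\rangle-\|p-q\|^2=\tfrac12\big(\|w^k\|^2-\|w^{k+1}\|^2-\|w^{k+1}-w^k\|^2\big).
\]
Adding the two inequalities and multiplying by $2$ gives \eqref{eq:lyap}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Call a sequence of random vectors $(\xi^k)$ \emph{square-summable} if $\sum_k\E\|\xi^k\|^2<\infty$. Sums and fixed linear images of such sequences are again square-summable. By \eqref{eq:noise} and the hypothesis, $(\epsilon_h^k)$ and $(\epsilon_t^k)$ are square-summable. Summing \eqref{eq:lyap} and using $V^k\ge0$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\E\big[\|w^{k+1}-w^k\|^2+2F(x^{k+1})+2G(z^k)\big]<\infty .
\end{equation}
Lemma~\ref{lem}(a), applied to \eqref{eq:tailprox}, gives $\|B(z^{k+1}-z^k)\|\le\|w^{k+1}-w^k\|$. Since $F,G\ge0$, both of these increments are square-summable. By \eqref{eq:res} and \eqref{eq:w},
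\begin{align*}
r^{k+1}&=(w^{k+1}-w^k)-B(z^{k+1}-z^k)+A\epsilon_h^{k+1}-B\epsilon_t^k,\\
s^{k+1}&=\rho A^{\top}\big[B(z^{k+1}-z^k)-B\epsilon_t^{k+1}+B\epsilon_t^k\big].
\end{align*}
Hence both residuals are square-summable, and so they tend to $0$ in mean square. By \eqref{eq:sum}, we also have $\E F(x^k)\to0$ and $\E G(z^k)\to0$. Then \eqref{eq:gap} gives
\[
\E\,|f(\theta^k)-f(\theta^*)|\le\rho\,\E F(x^k)+\rho\,\E G(z^k)+\|\lambda^*\|\,\big(\E\|r^k\|^2\big)^{1/2}\longrightarrow0 .
\]

(ii) Under the hypothesis of (i), we have just shown that the nonnegative series
\[
\sum_{k\ge2}\big(\|r^k\|^2+\|s^k\|^2+F(x^k)+G(z^k)\big)
\]
has finite mean. Its terms therefore tend to $0$ almost surely, and by \eqref{eq:gap} so does the gap.

In the general case, fix an integer $m$ and modify the run as follows. Keep a running total of the $(\Delta_n^k)^2$ over all workers and iterations. As soon as a group's current step sizes would take the total above $m$, send that group's models and all later models exactly, with step size $0$. This decision precedes the rounding, so the modified run satisfies \eqref{eq:noise} and the hypothesis of (i). The three limits thus hold for it almost surely. It coincides with the original run on the event $\{\sum_{n,k}(\Delta_n^k)^2\le m\}$, and the union of these events over $m$ has probability one. \hfill$\blacksquare$

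\end{document}
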